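# The Pareto Regret Frontier by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen determined which pairs of regret bounds can be guaranteed simultaneously against the two constant predictors under absolute loss, and which strategies guarantee them. We give a short proof of his theorem. The loss of the optimal strategy does not change when two adjacent outcomes are exchanged, so its regrets can be read off from a sorted sequence. This produces the frontier directly in its published form, without induction on the horizon, a potential function or a binomial identity. The proof also shows that each point of the frontier has exactly one witnessing strategy. The asymptotic frontier then follows from the central limit theorem.

## 1 Introduction

A learner who predicts $T$ bits may be compared with two experts, one always predicting 0 and the other always predicting 1. Staying close to one of them risks falling far behind the other. The natural object of study is therefore the set of pairs $\langle r_0,r_1\rangle$ for which the learner can ensure, on every outcome sequence, regret at most $r_0$ to the first expert and at most $r_1$ to the second.

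The main theorem of Koolen [1, Theorem 6] describes this set exactly. Its Pareto frontier is a polygonal curve with $T+1$ explicit vertices, and the optimal predictions are explicit as well. Our aim is to prove this with as little machinery as possible.

### 1.1 This paper

Fix $i$, and let the two outcomes race: the ones need $T-i$ occurrences to win, and the zeros need $i$. In each round the learner predicts the probability that the ones would win if the race were completed with a fair coin.

This learner pays the same for 01 as for 10. To find its regret to expert 0 we may therefore move all zeros to the front. After $i$ zeros the race is over and the learner copies expert 0, so the worst-case regret is just the cost of those $i$ zeros. The same reasoning applies to the ones. Some side always wins, so on every sequence one of the two bounds is attained, which leaves no room for improvement.

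Section 3 turns this into a complete proof. Section 4 deduces the asymptotic version [1, Theorem 8].

### 1.2 Related work

Two routes to the theorem are known to us. In [1] Koolen uses induction on $T$. He follows two contact points along the frontier for $T-1$ rounds, shows that their midpoint moves along straight lines, and checks with a binomial identity that they reach vertices simultaneously.

The shorter route starts from Cover's characterisation of achievable loss functions [2], presented by Rakhlin and Sridharan in [3]. In [4] Andoni and Panigrahy observe that fixed-horizon trade-offs follow from it, and in [5] Zhang and Ramdas view Koolen's result in the same light. We compare our proof with this route in Section 3.2.

The strategy we analyse is not new. Its random-walk description is stated in [1, Section 3.1], following Abernethy, Warmuth and Yellin [6]. In [7] Gravin, Peres and Sivan describe the balanced case as probability matching. The race itself is the problem of points, solved by Pascal and Fermat in 1654. Rearranging outcomes to find extremal sequences is also an established technique, used for other algorithms by Feder, Merhav and Gutman in [8] and by Guzmán, Mehta and Mortazavi in [9].

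That the optimal loss ignores the order of the outcomes is a by-product of Cover's construction. Our contribution is to prove this fact first, by one exchange, and to derive the whole theorem from it.

## 2 Setup

In round $t=1,\dots,T$ the learner predicts $p_t\in[0,1]$, observes $x_t\in\{0,1\}$, and loses $|p_t-x_t|$. A *strategy* assigns a prediction to each history of fewer than $T$ outcomes. Its *regret* to expert $k\in\{0,1\}$ is
$$
R_T^k:=\sum_{t=1}^T\bigl(|p_t-x_t|-|k-x_t|\bigr).
$$
Thus a zero adds $p_t$ to $R_T^0$, and a one subtracts $p_t$. For fixed outcomes, both regrets are affine in the predictions.

**Definition 1.** A strategy *witnesses* $\boldsymbol r=\langle r_0,r_1\rangle$ if $R_T^0\le r_0$ and $R_T^1\le r_1$ on every outcome sequence. We write $\mathbb G_T$ for the set of pairs that have a witness. Its *Pareto frontier* is its set of minimal elements in the coordinatewise order.

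## 3 The exact trade-off profile

For integers $a,b$ with $a+b\ge1$, let $w(a,b)$ be the probability that a fair coin produces $a$ ones before it produces $b$ zeros. This means $w(a,b)=1$ if $a\le0$ and $w(a,b)=0$ if $b\le0$. We have $w(b,a)=1-w(a,b)$, and conditioning on the first toss gives Pascal's rule
$$
2w(a,b)=w(a-1,b)+w(a,b-1)\qquad\text{for }a+b\ge2. \tag{1}
$$

For $0\le i\le T$, the strategy $A_{T,i}$ starts in state $(a,b)=(T-i,i)$. In each round it predicts $w(a,b)$. It then decreases $a$ by one if the outcome is 1, and $b$ by one if the outcome is 0. So $a+b$ is always the number of rounds left. Its loss on an initial run of $i$ zeros is
$$
f_T(i):=\sum_{b=1}^{i}w(T-i,b). \tag{2}
$$

Everything rests on the following observation.

**Lemma 2.** *The regrets of $A_{T,i}$ do not depend on the order of the outcomes.*

*Proof.* From state $(a,b)$, the outcomes 01 and 10 cost the learner
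$$
w(a,b)+1-w(a,b-1)\qquad\text{and}\qquad 1-w(a,b)+w(a-1,b).
$$
These are equal by (1), and both orders lead to the same state. So exchanging adjacent outcomes preserves the learner's total loss, as it does that of each expert. $\square$

We can now read off the regrets.

**Lemma 3.** *On a sequence with $z$ zeros, $A_{T,i}$ satisfies*
$$
R_T^0\le f_T(i),\ \text{ with equality if } z\ge i,\qquad\quad R_T^1\le f_T(T-i),\ \text{ with equality if } z\le i.
$$

*Proof.* Move the zeros to the front. If $z\ge i$, the first $i$ rounds contribute $f_T(i)$ to $R_T^0$. All later predictions are 0 and contribute nothing. If $z<i$, the zeros contribute only part of the sum (2), and the ones cannot increase $R_T^0$. The claim for $R_T^1$ follows by exchanging the names of the outcomes, which turns $A_{T,i}$ into $A_{T,T-i}$. $\square$

For optimality we only need that every change of strategy hurts somewhere.

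**Lemma 4.** *If $A$ and $B$ are different strategies, then $B$ loses strictly more than $A$ on some sequence.*

*Proof.* Start with a shortest history at which their predictions differ. So far their losses are equal. From then on, choose outcome 0 when $p_t^B>p_t^A$ and outcome 1 otherwise. In each such round $B$ loses $|p_t^B-p_t^A|$ more than $A$, and the first of these amounts is positive. $\square$

This is all we need for Koolen's theorem.[^1]

**Theorem 5.** *The Pareto frontier of $\mathbb G_T$ is the polygonal curve joining, in order, the points*
$$
\boldsymbol v_i=\langle f_T(i),f_T(T-i)\rangle,\qquad i=0,\dots,T,
$$
*where $f_T(T)=T$ and*
$$
f_T(i)=\sum_{j=0}^{i}j\,2^{j-T}\binom{T-j-1}{T-i-1}\qquad\text{for }i<T. \tag{3}
$$
*A pair lies in $\mathbb G_T$ exactly when it is coordinatewise at least some point of this curve. Each point of the curve has a unique witness. For $T>0$, the witness of $\boldsymbol v_i$ first predicts $p_T(i)$, where*
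$$
p_T(0)=0,\qquad p_T(T)=1,\qquad p_T(i)=\frac{f_{T-1}(i)-f_{T-1}(i-1)}2\quad\text{for }0<i<T, \tag{4}
$$
*and along each edge the predictions interpolate linearly.*

*Proof.* For $T=0$ both regrets vanish and the claims are immediate. Let $T\ge1$.

*The curve is witnessed.* Let $\boldsymbol r=(1-\lambda)\boldsymbol v_i+\lambda\boldsymbol v_{i+1}$ with $0\le i<T$ and $\lambda\in[0,1]$. Let $A$ average the predictions of $A_{T,i}$ and $A_{T,i+1}$ with the same weights. By Lemma 3, $A$ witnesses $\boldsymbol r$, and on a sequence with $z$ zeros it has
$$
R_T^0=r_0\ \text{ if } z\ge i+1,\qquad\qquad R_T^1=r_1\ \text{ if } z\le i. \tag{5}
$$

*Its points are optimal.* The two cases in (5) cover all sequences. A strategy that loses more than $A$ on any sequence therefore violates one of the bounds. By Lemma 4, $A$ is the only witness of $\boldsymbol r$. A witness of any $\boldsymbol r'\le\boldsymbol r$ also witnesses $\boldsymbol r$, so it is $A$. Then (5) with $z=T$ and $z=0$ forces $\boldsymbol r'=\boldsymbol r$.

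*Nothing is missing.* By (2), the curve runs from $\langle0,T\rangle$ to $\langle T,0\rangle$. Let $\boldsymbol r'\in\mathbb G_T$. The two constant sequences show that $r_0',r_1'\ge0$. If $r_0'>T$, then $\boldsymbol r'\ge\langle T,0\rangle$. Otherwise the curve has a point $\boldsymbol r$ with $r_0=r_0'$, and its optimality gives $\boldsymbol r'\ge\boldsymbol r$.

*Formula (3).* For $i<T$, let $Z$ be the number of zeros that a fair coin produces before its $(T-i)$-th one. Then (2) reads
$$
f_T(i)=\sum_{b=1}^i\Pr(Z<b)=\sum_{j=0}^i j\Pr(Z=i-j).
$$
The event $Z=i-j$ says that the $(T-i)$-th one falls on toss $T-j$. This has probability $2^{j-T}\binom{T-j-1}{T-i-1}$.

*Formula (4).* The witness $A_{T,i}$ of $\boldsymbol v_i$ first predicts $p=w(T-i,i)$, which is 0 for $i=0$ and 1 for $i=T$. For $0<i<T$, a sequence with exactly $i$ zeros can start with either outcome. The strategy continues as $A_{T-1,i-1}$ after a zero and as $A_{T-1,i}$ after a one. So Lemma 3 gives
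$$
p+f_{T-1}(i-1)=f_T(i)=-p+f_{T-1}(i),
$$
and (4) follows. $\square$

### 3.1 The optimal strategy and coin tossing

To pass to the limit we use a second form of these formulas. Let $S_n$ be the number of zeros in $n$ fair tosses. As Fermat noted, for $a,b\ge1$ exactly one side of the race has met its target after $a+b-1$ tosses. Hence
$$
p_T(i)=w(T-i,i)=\Pr(S_{T-1}<i), \tag{6}
$$
which also holds for $i=0$ and $i=T$. By (4) at horizon $T+1$, we get $f_T(i)-f_T(i-1)=2\Pr(S_T<i)$ for $1\le i\le T$. Summing from $f_T(0)=0$ yields
$$
f_T(i)=2\,\mathbb E\,(i-S_T)^+,\qquad\text{where }y^+=\max\{y,0\}. \tag{7}
$$

### 3.2 Comparison with Cover's criterion

In our setting Cover's criterion says that $\boldsymbol r\in\mathbb G_T$ if and only if
$$
\mathbb E\min\{r_0+T-S_T,\ r_1+S_T\}\ge T/2 .
$$
A self-contained derivation of the frontier along that route has three tasks.

1. Prove the criterion. For sufficiency one builds a potential from the conditional expectations of the target loss, defines predictions by its differences, checks that they lie in $[0,1]$, and telescopes.
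2. Solve the resulting piecewise linear equation in $r_0$ and $r_1$. This gives the vertices in the form (7).
3. Convert the binomial expression (7) into the negative binomial sum (3), by a stopping argument or a binomial identity.

Our proof replaces the first task by one exchange, one sort and Lemma 4. Its predictions are probabilities from the outset, so there is no range to check. The second task disappears, because the coordinates of a vertex are the losses on the two constant sequences. So does the third, because those losses are the sums (3). Lemma 4 stands in for Cover's observation that all strategies have average loss $T/2$.

Cover's criterion applies to many more targets than ours. We save work by using the special structure of the two-expert frontier.

## 4 The asymptotic trade-off profile

We now rescale by $\sqrt T$. Let $\Phi$ be the standard normal distribution function, and put
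$$
f(u):=\int_{-\infty}^{2u}\Phi(v)\,\mathrm dv=2u\,\Phi(2u)+\Phi'(2u)=u\operatorname{erf}(\sqrt2u)+\frac{e^{-2u^2}}{\sqrt{2\pi}}+u .
$$

**Theorem 6.** *The sets $\mathbb G_T/\sqrt T$ converge in Hausdorff distance to a closed set $\mathbb G$ whose Pareto frontier is $\{\langle f(u),f(-u)\rangle: u\in\mathbb R\}$. At the frontier point with (possibly fractional) index $T/2+u\sqrt T$, the optimal first-round probabilities of the outcomes 1 and 0 converge, respectively, to*[^2]
$$
\frac{1+\operatorname{erf}(\sqrt2u)}2\qquad\text{and}\qquad\frac{1-\operatorname{erf}(\sqrt2u)}2 .
$$

*Proof.* For a function $g$, let $U(g)$ be the set of pairs that are coordinatewise at least $\langle g(u),g(-u)\rangle$ for some real $u$. Put $\mathbb G=U(f)$. The function $f$ is positive, continuous, strictly increasing and unbounded. So $\mathbb G$ is closed and has the stated frontier.

The variable $W_T=(2S_T-T)/\sqrt T$ has mean 0 and variance 1. Let
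$$
g_T(u):=\mathbb E\,(2u-W_T)^+=\int_{-\infty}^{2u}\Pr(W_T\le v)\,\mathrm dv .
$$
The right-hand side of (7) is affine in $i$ between consecutive integers. Substituting $i=T/2+u\sqrt T$, we see that $\langle g_T(u),g_T(-u)\rangle$ traces the frontier of $\mathbb G_T/\sqrt T$ for $|u|\le\sqrt T/2$. For larger $|u|$ it continues outwards along the axes. Thus $\mathbb G_T/\sqrt T=U(g_T)$ by Theorem 5.

In the maximum norm, the Hausdorff distance between $U(g_T)$ and $U(f)$ is at most
$$
\sup_u|g_T(u)-f(u)|\le\int_{-\infty}^{\infty}\bigl|\Pr(W_T\le v)-\Phi(v)\bigr|\,\mathrm dv .
$$
The integrand tends to 0 by the central limit theorem, and is at most $\min\{1,v^{-2}\}$ by Chebyshev's inequality. By dominated convergence, the integral tends to 0.

Finally, the optimal first prediction lies between the values of (6) at the floor and the ceiling of $T/2+u\sqrt T$. By the central limit theorem both tend to $\Phi(2u)=(1+\operatorname{erf}(\sqrt2u))/2$. $\square$

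## 5 Conclusion

We derived the exact Pareto regret frontier from Pascal's rule for the problem of points. The rule makes the learner's loss independent of the order of the outcomes. Sorting then gives the regret bounds and shows that one of them is attained on every sequence, which forces both optimality and uniqueness. The asymptotic frontier needs only a normal approximation on top of this.

[^1]: In [1] the function $f_T$ is defined by (3) for all $i\le T$. For $i=T$ that expression is read with $\binom{-1}{-1}=1$ and $\binom{n}{-1}=0$ for $n\ge0$, giving $f_T(T)=T$.

[^2]: The limit displayed in [1, Theorem 8] is the second expression. With the frontier parametrised as $\langle f(u),f(-u)\rangle$, it is the probability of outcome 0. Indeed, as $u\to-\infty$ the permitted regret to expert 0 vanishes, and so does the probability assigned to outcome 1.

## References

[1] W. M. Koolen. The Pareto regret frontier. In *Advances in Neural Information Processing Systems 26*, pages 863–871, 2013.

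[2] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, 1965.

[3] A. Rakhlin and K. Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.

[4] A. Andoni and R. Panigrahy. A differential equations approach to optimizing regret trade-offs. arXiv:1305.1359, 2013.

[5] Z. Zhang and A. Ramdas. Operationalizing Stein's method for online linear optimization: CLT-based optimal tradeoffs. arXiv:2602.06545, 2026.

[6] J. Abernethy, M. K. Warmuth and J. Yellin. Optimal strategies from random walks. In *Proceedings of the 21st Annual Conference on Learning Theory*, pages 437–446, 2008.

[7] N. Gravin, Y. Peres and B. Sivan. Towards optimal algorithms for prediction with expert advice. arXiv:1409.3040, 2014.

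[8] M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 38(4):1258–1270, 1992.

[9] C. Guzmán, N. A. Mehta and A. Mortazavi. Best-case lower bounds in online learning. arXiv:2106.12688, 2021.
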